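# On the Efficiency of Local Exploration for Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean embedding (ME) tests compare two samples through a few learned Mahalanobis kernels, and a partition tree on the kernel values is used to show where the samples differ. We determine how much such tests lose against the likelihood ratio test that knows both distributions. Consider two mixtures of $K$ Gaussians, with arbitrary dimension, weights, means and covariances, at Le Cam divergence $\Delta$. We prove that $2K-1$ kernels and a tree with $O(K^6\log^2(2K/\Delta))$ leaves retain one third of $\Delta$. Any fixed fraction below one is retained by a tree of polynomial size. The tree cannot be omitted: with boundedly many kernels, the global ME test retains only $\Delta^{2-o(1)}$ in the worst case, and the exponent two is exact. We also show how to learn the tree with finite-sample control of the familywise error rate. The testing sample needed for detection is within a universal constant of that of the likelihood ratio test.

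## 1 Introduction

A two-sample test decides whether two samples come from one distribution. Kernel methods do this by comparing means in a feature space [2]. The ME test keeps finitely many features, each a kernel centred at a test location, and compares them by Hotelling's statistic [3–6]. It is fast, and its features can be inspected.

Applications often need to know where the distributions differ. In cytometry, for example, the difference may be a rare cell population lying among abundant ones. Tree scans [7] and regression [8] have been used for this task. Zhou, Ni, Yao and Gao [1] give each test location its own Mahalanobis matrix, cut the embedding space into rectangles by a tree, and apply Hotelling's statistic in each rectangle.

The power guarantees in [1, 4] are stated through the non-centrality of the statistic. This quantity is known to be positive, but those guarantees do not compare it with the information in the data. It is therefore unclear whether a few kernels can compete with the likelihood ratio in high dimension, and whether the tree adds power or only interpretation. We answer both questions for Gaussian mixtures, with no assumption on separation, conditioning or minimum weight. Our contributions are the following.

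- Our main result is that local exploration is efficient (Theorem 4). For every pair of mixtures on $K$ components, $2K-1$ Mahalanobis kernels and a tree of polynomial size retain any prescribed fraction of the Le Cam divergence $\Delta$. The construction is explicit, and its size does not depend on the dimension.
- We find the worst-case exponent of the global test. Boundedly many kernels always retain order $\Delta^2$ (Theorem 1), and three components can force $\Delta^{2-o(1)}$ (Theorem 2). Isotropic kernels fail, with or without a tree, unless their number is proportional to the dimension (Proposition 3).
- We give a procedure that learns the tree and controls the familywise error rate for all distributions (Theorem 5). After training, it detects the difference from $O(1/\Delta)$ observations, even when the mixture model holds only approximately.

Section 2 studies the global test, Section 3 studies local exploration, and Section 4 concludes. The proofs are in Appendix A.

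## 2 The Global ME Test for Two-Sample Testing

Let $\mathbb P\ne\mathbb Q$ have densities $p,q$ on $\mathbb R^d$, and put
$$m=(p+q)/2,\qquad f=(p-q)/2,\qquad \varphi=f/m\in[-1,1].$$
For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(m)$. The Le Cam divergence is $\Delta=\|\varphi\|^2$. With $\mathrm{TV}=\int|f|$ and $H^2=\int(\sqrt p-\sqrt q)^2$, we have
$$H^2/2\le\Delta\le H^2,\qquad \mathrm{TV}^2\le\Delta\le \mathrm{TV}. \tag{1}$$

We call $(\mathbb P,\mathbb Q)$ a *$K$-component pair* if $p$ and $q$ are convex combinations of nondegenerate Gaussian densities $g_j=\mathcal N(\mu_j,\Sigma_j)$, $j\in[K]$. Zero weights are allowed, so any two $k$-component mixtures form a $2k$-component pair. A *Mahalanobis kernel* is a function
$$\kappa(x)=\exp\big(-(x-v)^\top M(x-v)\big),\qquad M\succ0 .$$
It is *isotropic* if $M$ is a multiple of the identity $I$. A *quadratic* is a polynomial of degree at most two, and $A_+$ is the positive part of a symmetric matrix $A$.

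**The information retained by a set of features**

For a finite-dimensional space $V\subset L^2(m)$ containing the constants, define
$$\Delta(V)=\max_{h\in V\setminus\{0\}}\frac{\langle h,\varphi\rangle^2}{\|h\|^2}=\Delta-\min_{h\in V}\|h-\varphi\|^2. \tag{2}$$
The mean difference of a feature $h$ is $2\langle h,\varphi\rangle$, and its pooled variance is $\mathrm{Var}_m(h)-\langle h,\varphi\rangle^2$. For two samples of size $n$, Hotelling's statistic on $V$ therefore has non-centrality
$$2n\,\Delta(V)/(1-\Delta(V)).$$
This link between test power and least squares is also used in [9]. The global ME test corresponds to $V_\kappa=\mathrm{span}\{1,\kappa_1,\dots,\kappa_\ell\}$.

We call $\Delta(V)/\Delta$ the *efficiency* of $V$. No choice of features retains more than $\Delta$. Moreover, any test of $(\mathbb P,\mathbb P)$ against $(\mathbb P,\mathbb Q)$ has total error at least $\frac12(1-H^2/2)^{2n}$. If $\Delta\le1/2$, even the likelihood ratio test thus needs
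$$n\ge \frac{\log(1/(4\alpha))}{4\Delta} \tag{3}$$
to make both errors at most $\alpha$.

**What boundedly many kernels retain**

**Theorem 1.** *For every $K$ there are $\ell_K$ and $c_K>0$ such that every $K$-component pair, in every dimension, admits $\ell_K$ Mahalanobis kernels with*
$$\Delta(V_\kappa)\ge c_K\mathrm{TV}^2\ge c_K\Delta^2 .$$

The closest earlier result is the strong observability theorem of Liu and Moitra [10]. For well-conditioned, overlapping components, it compares TV with polynomially many Hermite moments, up to logarithmic factors. We use their generating functions and annihilating operator. Related bounds cover location mixtures with bounded means [11] and two components with a shared covariance [12]. Theorem 1 needs none of these restrictions, and its number of features does not depend on $d$. Its proof is by compactness and gives no explicit constants.

The next theorem shows that the square cannot be avoided.

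**Theorem 2.** *For every $\ell$ there is $C_\ell$ with the following property. For all small $w>0$ and all $d\ge d_0(\ell,w)$, there is a three-component pair with $w/3\le\Delta\le w$ such that any $\ell$ Mahalanobis kernels satisfy*
$$\Delta(V_\kappa)\le C_\ell\, w^2\log^{C_\ell}(1/w).$$
*For the same pair, the indicator of one region $\{\tau_1\le\kappa\le\tau_2\}$ retains at least $w/3$.*

The example is a rare population between two abundant concentric ones. The global statistic needs $n\ge w^{-2+o(1)}$ to reach constant non-centrality, while a count in one region needs $n=O(1/w)$.

The Mahalanobis matrices are necessary as well.

**Proposition 3.** *For every even $d$ there are two Gaussians with $\Delta\ge1/5$ such that $\Delta(V)\le2\ell/d$ whenever $V$ consists of functions of $\ell$ isotropic kernels, with any locations and bandwidths.*

## 3 Efficient Exploration of Local Differences

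A *partition tree* $T$ on $\kappa_1,\dots,\kappa_\ell$ asks a question "$\kappa_j(x)\ge\tau$?" at each internal node. Its leaves are rectangles in the embedding space. Let $V_T$ be the space of functions that are affine in $(\kappa_1,\dots,\kappa_\ell)$ on each leaf. Then $\Delta(V_T)$ is a sum over leaves, and each term compares the probability of the leaf and the mean embedding inside it.

This is the architecture of [1] with two changes. We use the leaf probabilities as well as the local means, and we allow thresholds other than medians.

**Construction of an efficient tree**

**Theorem 4.** *There is a universal constant $C$ such that the following holds. For every $K$-component pair, in every dimension, and every integer $r\ge1$, there are at most $2K-1$ Mahalanobis kernels and a partition tree $T$ on them with at most*
$$\big(Cr^2K^6\log^2(2K/\Delta)\big)^r$$
*leaves such that*
$$\Delta(V_T)\ \ge\ \frac{2r-1}{2r+1}\,\Delta .$$

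The optimal feature $\varphi=f/m$ has a numerator that is linear in the components. We keep this numerator intact within each group of nearby components, so cancellation between $p$ and $q$ does no harm. The tree only has to estimate $1/m$.

Two obstacles remain. First, $\log g_j$ fluctuates on the scale $\sqrt d$, which would require too many thresholds. We divide nearby components by one slightly wider Gaussian. The ratios are still Mahalanobis kernels, and their logarithms fluctuate on a scale free of $d$. Second, a grid on $K$ kernels has exponentially many cells. We replace the sum $m$ by a randomly weighted maximum, which a short list of questions can locate.

---

**Algorithm 1** An efficient partition tree

**Input:** the pooled mixture $m=\sum_jw_jg_j$ with all $w_j>0$, the divergence $\Delta$, and $r$.

**Parameters:** $\eta=(r+1)^{-3/2}/32$, $\ \varepsilon=\eta^2\Delta/K$, $\ L=\log(2/\varepsilon)$, $\ \beta=23K^2L$, $\ \Lambda=3K\beta L$.

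1. Assign the group $U=[K]$ to the root. At a node with group $U$, use affine coordinates in which the equal-weight mixture of $\{g_j\}_{j\in U}$ has mean $0$ and covariance $I$. Let $S_j=\Sigma_j+\mu_j\mu_j^\top$. If $\|S_j-I\|_F>\beta$ for some $j\in U$, split the node and its group by Lemma 9, and recurse.
2. At each terminal node, put
$$G=\mathcal N\Big(0,\ (1+d^{-1/2})I+\sum_{j\in U}(S_j-I)_+\Big),\qquad u_j=\log(g_j/G)\quad(j\in U).$$
3. Draw independent standard exponential variables $\xi_j$, and put $y_j=u_j+\log(w_j/\xi_j)$. Let $\mathcal L$ be the set of $t\in\eta\mathbb Z$ within $\Lambda+\eta$ of $\int y_jg_j$ for some $j\in U$. Ask "$y_j(x)\ge t$?" for all $(t,j)\in\mathcal L\times U$ in decreasing order of $t$, and stop at the first yes.
4. Perform step 3 a total of $r$ times with independent draws, attaching each new list below every leaf of the previous ones.

---

Apart from the accuracy parameter $\Delta$, the algorithm uses only the pooled mixture. Step 1 follows the partial clustering arguments of robust mixture learning [13]. Step 3 uses the classical exponential race, or Gumbel-max trick, which has been applied to estimating sums [14, 15] and to partitioning a simplex [16].

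Earlier guarantees at the Hellinger scale concern richer statistics. Pensia, Jog and Loh [17] quantize the exact likelihood ratio, whose level sets need not be rectangles. Hagrass, Sriperumbudur and Li [18] use an infinite-dimensional feature space and assume smoothness relative to its kernel.

**Reporting regions from finite samples**

Fix $K$ and $\alpha\in(0,1/8]$. We have $n$ training pairs $(x_i,y_i)$ and $n'$ testing pairs $(x_i',y_i')$, all drawn independently from $\mathbb P\otimes\mathbb Q$. Let $s=\lceil CK^6\log^2(2Kn)\rceil$, with $C$ from Theorem 4.

Define a class $\mathcal H$ as follows. Take $2K-1$ kernels and a tree with at most $s$ leaves. On each leaf $B$, take a sum $\sum_jc_{B,j}\kappa_j$ whose terms are bounded by $4K$ in absolute value on $B$, and clip it to $[-1,1]$.

For each training pair, keep either $(x_i,+1)$ or $(y_i,-1)$ by a fair coin. Let $\hat h\in\mathcal H$ minimize the mean squared error on these labelled points to within $1/n$. For a region $B$, put
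$$Z_i=(\hat h\mathbb 1_B)(x_i')-(\hat h\mathbb 1_B)(y_i'),\qquad \mathcal T_B=\Big(\sum_iZ_i\Big)_+^2\Big/\sum_iZ_i^2 ,$$
with $0/0=0$. We reject equality of the distributions if $\mathcal T_{\mathbb R^d}>2\log(1/\alpha)$. We report a leaf $B$ if $\mathcal T_B>2\log(s/\alpha)$.

**Theorem 5.** *For all distributions and sample sizes, the test has level at most $\alpha$. The probability of reporting any leaf on which $\mathbb P$ and $\mathbb Q$ coincide is also at most $\alpha$.*

*There are universal constants $c,C'>0$ for which the following holds. Suppose that $H(\mathbb P,\mathbb P_0)+H(\mathbb Q,\mathbb Q_0)\le c\sqrt\Delta$ for some $K$-component pair $(\mathbb P_0,\mathbb Q_0)$, and that*
$$n\Delta\ge C'\big[K(d^2+s)\log(2Kn)+\log(1/\alpha)\big].$$

1. *If $n'\Delta\ge C'\log(1/\alpha)$, the test rejects with probability at least $1-\alpha$.*
2. *If $n'\Delta\ge C's\log(s/\alpha)$, then with probability at least $1-\alpha$ the reported leaves satisfy $\sum_B\int_B\varphi^2m\ge\Delta/32$.*

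The testing sample in part 1 matches (3) up to a universal constant. The dimension enters only through training. Gaussian mixtures are dense in Hellinger distance, so every pair of distinct densities meets the approximation hypothesis for some $K$.

The familywise guarantee in [1] assumes independent local $p$-values and uses asymptotic $\chi^2$ calibration. Ours uses the symmetry argument of Efron [19] and needs neither.

## 4 Conclusion

With boundedly many Mahalanobis kernels, the global ME test retains about $\Delta^2$ in the worst case. A tree of polynomial size on $2K-1$ kernels retains any fixed fraction of $\Delta$. Local exploration therefore improves power as well as interpretation.

Theorem 5 is a statistical guarantee for least squares over trees. We have not shown that gradient ascent and greedy splitting find such a tree. It also remains to find the smallest possible number of leaves and explicit constants for Theorem 1.

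## A Detailed Proofs

We use three standard facts about a nonzero real polynomial $u$ of degree at most $D$ in a Gaussian vector.

- **(F1)** $\|u\|_a\le(a-1)^{D/2}\|u\|_2$ for $a\ge2$ (hypercontractivity [20]).
- **(F2)** $\Pr[|u|\le t\|u\|_2]\le CDt^{1/D}$ for $t>0$ (Carbery and Wright [21]).
- **(F3)** If $D\le2$, $\sigma^2=\mathrm{Var}(u)$ and $L\ge1$, then $\Pr[|u-Eu|>3L\sigma]\le2e^{-L}$.

For (F3), diagonalization gives $\log Ee^{t(u-Eu)}\le t^2\sigma^2/(2(1-\sqrt2\sigma|t|))$ for $|t|<1/(\sqrt2\sigma)$, and the sub-gamma tail bound [22, Section 2.4] applies. Taking real and imaginary parts extends all three facts to complex polynomials, with different constants.

The following lemma is from [10].

**Lemma 6.** *Let $u_1,\dots,u_k$ be complex quadratics in one variable, and let $N=2^k-1$. Let $\tilde u_1,\dots,\tilde u_N$ list them in order, with $u_j$ repeated $2^{j-1}$ times. For $h_0\in\mathrm{span}\{e^{u_j}\}$, put $h_i=h_{i-1}'-\tilde u_i'h_{i-1}$. Then $h_N=0$.*

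*Proof.* For a polynomial $\pi$, the operator $\partial-\tilde u'$ maps $\pi e^{u}$ to $(\pi'+(u-\tilde u)'\pi)e^u$. It raises the degree by at most one, and it differentiates $\pi$ when $\tilde u=u$. Before block $j$, the coefficient of $e^{u_j}$ has degree at most $2^{j-1}-1$, so block $j$ removes it. ∎

### A.1 Proof of Theorem 1

Let $\gamma=\mathcal N(0,I)$, let $Z$ be a standard complex Gaussian vector, and let $\mathrm{He}_\nu$ be the Hermite polynomials. For $F=\sum_jc_jg_j$, write
$$\mathcal B_F(z)=\int e^{z^\top x-z^\top z/2}F(x)\,dx=\sum_jc_je^{\mu_j^\top z+z^\top(\Sigma_j-I)z/2}=\sum_{k\ge0}b_k(z),$$
where $b_k(z)=\sum_{|\nu|=k}(\int\mathrm{He}_\nu F)\,z^\nu/\nu!$. Replacing $z^\nu$ by $\mathrm{He}_\nu$ gives the polynomial $W_k=e^{-\nabla^2/2}b_k$. Orthogonality yields
$$E|b_k(Z)|^2=\|W_k\|^2_{L^2(\gamma)}=\int W_kF. \tag{4}$$
These numbers sum to $\|F/\gamma\|_{L^2(\gamma)}^2$ when that norm is finite.

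**Lemma 7.** *For $g=\mathcal N(\mu,\Sigma)$, let $\Gamma=\Gamma(g)$ be the maximum of $\|u\|_{L^2(g)}$ over quadratics with $\|u\|_{L^2(\gamma)}\le1$. Let $\varsigma^2=\max(1,\|\Sigma\|_{\rm op})$. The following hold with constants free of $d$.*

1. *$\Gamma\asymp1+|\mu|^2+\|\Sigma-I\|_F$.*
2. *A maximizer $u$ with $E_gu\ge0$ satisfies $\|1-u/\Gamma\|_{L^a(g)}\le C_a\varsigma\,\Gamma^{-1/2}$.*
3. *If $\deg W\le D$, then $\|W\|_{L^a(g)}\le C_{a,D}\Gamma^D\|W\|_{L^2(\gamma)}$.*

*Proof.* Write $u=x^\top Ax-\mathrm{tr}A+b^\top x+c$, so that $\|u\|^2_{L^2(\gamma)}=2\|A\|_F^2+|b|^2+c^2$. Then
$$E_gu=\mathrm{tr}\,A(\Sigma+\mu\mu^\top-I)+b^\top\mu+c,\qquad \mathrm{Var}_gu=2\,\mathrm{tr}(A\Sigma A\Sigma)+|\Sigma^{1/2}(2A\mu+b)|^2 .$$
These formulas give the upper bound in part 1. For the lower bound, take $u=1$, then $u=(v^\top x)^2/\sqrt3$ with $v$ a unit vector along $\mu$, and then $A$ proportional to $\Sigma+\mu\mu^\top-I$.

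The formulas now also give $\mathrm{Var}_gu\le C\varsigma^2\Gamma$. For a maximizer,
$$\|1-u/\Gamma\|_{L^2(g)}^2=2(1-E_gu/\Gamma)\le2\,\mathrm{Var}_g(u)/\Gamma^2,$$
and part 2 follows from (F1).

For $F=g$, part 1 and (F1) give $\|b_k(Z)\|_2\le C_k\Gamma^{k/2}$. Expanding $W^2$ in Hermite polynomials gives $E_gW^2\le C\Gamma^D\|W^2\|_{L^2(\gamma)}$. Now (F1) gives part 3. ∎

**Proof of Theorem 1.** Suppose the theorem fails. Then there is a sequence of $K$-component pairs such that, for the $n$-th pair, any $n$ kernels give $\Delta(V_\kappa)<\mathrm{TV}^2/n$. We suppress $n$ and pass to subsequences freely. Constants may depend on the sequence but not on $n$.

*Step 1: grouping the components.* Use coordinates in which $g_i=\gamma$ and $g_j=\mathcal N(\mu,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_a^2)$. Then
$$-\log\int\sqrt{g_ig_j}=\sum_a\Big[\tfrac12\log\cosh\log\sigma_a+\frac{\mu_a^2}{4(1+\sigma_a^2)}\Big].$$
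We may assume that all affinities $\int\sqrt{g_ig_j}$ converge. Write $i\approx j$ if the limit is one, and $i\sim j$ if it is positive. The formula shows that
$$i\approx j\iff|\mu|+\|\Sigma-I\|_F\to0,\qquad i\sim j\iff|\mu|+\|\Sigma-I\|_F+\|\Sigma^{-1}\|_{\rm op}=O(1). \tag{5}$$
By (5), both are equivalence relations.

Write $f=\sum_jc_jg_j$. For each $\approx$-class $E$, choose one of its components $g_E=\mathcal N(\mu_E,\Sigma_E)$, and put $f_E=\sum_{j\in E}c_jg_j$. The norms $\|f_E/g_E\|_{L^2(g_E)}$ are eventually finite. Rescale $f$ so that their maximum is one, attained at a fixed class $E_0$. Then
$$\int|f|\le K,\qquad\Big|\int hf_E\Big|\le\|h\|_{L^2(g_E)}\quad\text{for all }h. \tag{6}$$
Use coordinates with $g_{E_0}=\gamma$. Let $U$ be the $\sim$-class containing $E_0$, and put $f_U=\sum_{j\in U}c_jg_j$.

*Step 2: merging components produce a polynomial.* Fix $E$ and use, for this step only, coordinates with $g_E=\gamma$. Let $b_{E,k}$ be the homogeneous parts of $\mathcal B_{f_E}$. Put $N=2^K-1$ and
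$$\rho(z)=\max_{j\in E}\max\big(|\mu_j^\top z|,\ |z^\top(\Sigma_j-I)z/2|^{1/2}\big).$$
If $\rho=\rho(z)>0$, then $h_0(t)=\mathcal B_{f_E}(tz/\rho)$ is a combination of at most $K$ functions $e^{at+bt^2}$ with $|a|,|b|\le1$.

By Lemma 6, the vector $\mathbf h=(h_0,\dots,h_{N-1})$ satisfies $|\mathbf h'|\le(2+2|t|)|\mathbf h|$. Its value at $0$ is controlled by the first $N$ Taylor coefficients of $h_0$. Grönwall's inequality along rays gives
$$|h_0(t)|\le Ce^{2|t|+|t|^2}\max_{k<N}\rho^{-k}|b_{E,k}(z)|,\qquad t\in\mathbb C .$$
Cauchy's estimate on the circle $|t|=2\rho+1$ then gives
$$\Big|\sum_{k\ge N}b_{E,k}(z)\Big|\le C\rho\, e^{C\rho^2}\max_{k<N}|b_{E,k}(z)| .$$
This is also true when $\rho=0$. By (5) and (F3), $\|\rho(Z)e^{C\rho(Z)^2}\|_4\to0$. Hölder's inequality and (F1) yield
$$\sum_{k\ge N}E|b_{E,k}(Z)|^2\to0. \tag{7}$$
In particular, along a subsequence, $\|b_{E_0,k}(Z)\|_2$ is bounded below for some $k<N$.

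*Step 3: a polynomial witness for $f_U$.* Return to the coordinates of Step 1, and let $b_k$ and $W_k$ belong to $F=f_U$. We claim that $\|b_k(Z)\|_2\not\to0$ for some $k$. A change of variables gives
$$\mathcal B_{f_U}(tZ)=\sum_{E\subseteq U}e^{t\mu_E^\top Z+t^2Z^\top(\Sigma_E-I)Z/2}\sum_{k\ge0}t^k\,b_{E,k}(\Sigma_E^{1/2}Z).$$
By (5), each random coefficient on the right is bounded in $L^2$. By (7), those with $k\ge N$ tend to zero. Pass to a subsequence on which the others converge jointly in law.

If the claim fails, comparing coefficients of $t$ shows that almost surely
$$\sum_{E\subseteq U}\pi_E(t)\,e^{A_Et+B_Et^2}\equiv0,$$
where the $\pi_E$ are random polynomials. By (F2) and Step 2, $\pi_{E_0}\ne0$ almost surely. By (F2) and (5), the pairs $(A_E,B_E)$ are almost surely distinct.

This is impossible. High powers of $\partial-A_E-2B_Et$, for $E\ne E_0$, remove all the other terms and act injectively on the term of $E_0$. The claim follows.

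By (4), a normalized $W_k$ is a polynomial $W$ of fixed degree $D$ with
$$\|W\|_{L^2(\gamma)}=1,\qquad\int Wf_U\ge c>0. \tag{8}$$
Moreover, $W$ is a polynomial of bounded degree in boundedly many quadratics. Indeed $b_k$ has this form, and the Laplacian preserves it, because $\nabla u\cdot\nabla u'$ is a quadratic whenever $u$ and $u'$ are.

*Step 4: removing the components outside $U$.* Define
$$N_i=2(D+N_1+\dots+N_{i-1})+2\quad(i\le K),\qquad N_*=2N_K .$$
Let $\Pi$ project onto the span of the $N_*$ leading eigenvectors of all $\Sigma_j$ with $j\notin U$. Take $\Pi=I$ if $d\le N_*$. Put $\kappa_0=\exp(-\tau|\Pi x|^2/4)$.

Since $\Pi$ has bounded rank, $\|W(\kappa_0-1)\|_{L^2(g_j)}\le C\tau$ for $j\in U$. Fix $\tau\in(0,1)$ so that this is at most $c/(4K)$.

For $j\notin U$, write $\kappa_0^2g_j=\omega_jg_j'$, where $g_j'$ is a Gaussian density with covariance $(\Sigma_j^{-1}+\tau\Pi)^{-1}$. Let $\Gamma_j,\varsigma_j,u_j$ be given by Lemma 7 for $g_j'$, and put $\chi_j=1-u_j/\Gamma_j$. Let $\lambda$ be the $(N_*+1)$-th largest eigenvalue of $\Sigma_j$, or $0$ if there is none. Then $\varsigma_j^2\le\max(1/\tau,\lambda)$ and $\omega_j\le(1+\tau\lambda)^{-N_*/2}$. Hence
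$$\omega_j\le C\varsigma_j^{-N_*}. \tag{9}$$

Along a subsequence, each $j\notin U$ is of one of three types.

- (a) $\Gamma_j\to\infty$. Relabel these indices $1,\dots,J$ so that $\Gamma_1\le\dots\le\Gamma_J$.
- (b) $\Gamma_j$ is bounded and $\omega_j\to0$.
- (c) $\Gamma_j$ is bounded and $\omega_j$ is bounded below.

In type (c), the affinity of $g_j$ and $g_j'$ is at least $\sqrt{\omega_j}$. By (5) and Lemma 7, $\Gamma(g_j)$ is then bounded, and so is $|\mu_j|+\|\Sigma_j-I\|_F$. As $j\notin U$, the least eigenvalue $\sigma_j^2$ of $\Sigma_j$ must tend to zero. With $e_j$ a corresponding unit eigenvector, put
$$\psi_j=1-\exp\big(-(e_j^\top(x-\mu_j))^2/\sigma_j\big).$$
This tends to zero in probability under $g_j$, and hence under $g_j'\le g_j/\omega_j$. It tends to one in probability under every component in $U$.

Now define
$$h=W\kappa_0\prod_{j\le J}\chi_j^{N_j}\prod_{j\text{ of type (c)}}\psi_j .$$
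For $j\in U$, every $\chi_i$ with $i\le J$ tends to one in all $L^a(g_j)$. Thus $\|h-W\kappa_0\|_{L^2(g_j)}\to0$.

For $j\notin U$, we have $\|h\|_{L^2(g_j)}=\omega_j^{1/2}\|h/\kappa_0\|_{L^2(g_j')}$ and $\|\chi_i\|_{L^a(g_j')}\le C_a(1+\Gamma_j/\Gamma_i)$. In type (a), Hölder's inequality, Lemma 7 and (9) give
$$\|h\|_{L^2(g_j)}\le C\varsigma_j^{-N_K}\,\Gamma_j^{D+N_1+\dots+N_{j-1}}\,(\varsigma_j\Gamma_j^{-1/2})^{N_j}\le C/\Gamma_j\to0 .$$
In types (b) and (c), the polynomial factors are bounded in every $L^a(g_j')$. The norm then tends to zero because of $\omega_j$ or $\psi_j$, respectively.

Therefore $\|h\|=O(1)$, and (6) and (8) give $\int hf\ge c/2$ eventually. Undoing the rescaling, we obtain $\langle h,\varphi\rangle^2/\|h\|^2\ge c'\,\mathrm{TV}^2$.

*Step 5: passing to kernels.* Write each quadratic in $W$ and in the $\chi_j$ as a difference of nonnegative quadratics. Replace each of these, say $u$, by $(1-e^{-tu})/t$, and multiply $h$ by $e^{-t|x|^2}$. After expansion, the result is a linear combination of boundedly many Mahalanobis kernels. For each fixed pair, it tends to $h$ in $L^2(m)$ as $t\downarrow0$, by dominated convergence.

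So boundedly many kernels give $\Delta(V_\kappa)\ge c'\,\mathrm{TV}^2/2$. This contradicts the choice of the sequence. ∎

### A.2 Proof of Theorem 2

We first show that a short sum of monotone Gaussian functions cannot be large between two intervals on which it is small.

**Lemma 8.** *Let $a\ge1$. Let $u_1,\dots,u_k$ be real quadratics on $\mathbb R$, each constant or without a critical point in $(-2a-2,2a+2)$. With $N=2^k-1$, every $h\in\mathrm{span}\{e^{u_j}\}$ satisfies*
$$\sup_{|y|\le a}|h(y)|\le C_k\,a^N\int_{a\le|y|\le a+1}|h(y)|\,dy .$$

*Proof.* Call the integral $\mathcal I$. On $[-a-1,a+1]$, each $u_j'$ has one sign, $\max|u_j'|\le3\min|u_j'|$, and $|u_j''|\le\max|u_j'|$. Order the $u_j$ by decreasing $\max|u_j'|$, and apply Lemma 6 with $h_0=h$. Put $s_i=1+\max|\tilde u_i'|$, so that $s_1\ge\dots\ge s_N$. Also put
$$a_i=a+i/N,\qquad H_i=\sup_{|y|\le a_i}|h_i(y)|\big/(s_1\cdots s_i).$$
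Since $H_N=0$, it suffices to prove $H_{i-1}\le C_k\mathcal I+7aH_i$.

By reflection, assume $\tilde u_i'\ge0$. For $|y|\le a_{i-1}$ and $z\in[a_{i-1},a_i]$,
$$h_{i-1}(y)=e^{\tilde u_i(y)-\tilde u_i(z)}h_{i-1}(z)-\int_y^ze^{\tilde u_i(y)-\tilde u_i(t)}h_i(t)\,dt .$$
The last exponential has integral at most $\min(2a+2,1/\min\tilde u_i')\le7a/s_i$. This accounts for the term $7aH_i$.

Average the first term over $z$ against a smooth probability density $\phi$ supported in $(a_{i-1},a_i)$, with derivative bounds depending only on $k$. For $l\le N$, the $l$-th derivative of $\phi(z)e^{\tilde u_i(y)-\tilde u_i(z)}$ is $O(s_i^l)$.

Integrate by parts $i-1$ times. This applies $-\partial-\tilde u_j'$ to the test function for $j=i-1,\dots,1$. Since $s_j\ge s_{j+1}$, this operator turns a function with derivatives $O(s_{j+1}^l)$ into $s_j$ times a function with derivatives $O(s_j^l)$. The average is therefore at most $C_ks_1\cdots s_{i-1}\mathcal I$. ∎

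**Proof of Theorem 2.** Let $a=\log(1/w)$ and $g_t=\mathcal N(0,(1+t/\sqrt d)^2I)$. Take
$$p=(g_{-a}+g_a)/2,\qquad q=(1-w)p+wg_0 .$$
Write $x=(\sqrt d+y)\theta$ with $|\theta|=1$. Under $g_t$, the direction $\theta$ is uniform and independent of $y$. By Stirling's formula, the density of $y$ converges locally uniformly to that of $\mathcal N(t,1/2)$ as $d\to\infty$.

The shell $B=\{|y|\le a/2\}$ is cut out by two thresholds on $\kappa=e^{-|x|^2}$. For large $d$, both $\mathbb P(B)$ and $g_0(B^c)$ are at most $2e^{-a^2/4}=o(w)$. For small $w$, this gives
$$\langle\mathbb 1_B,\varphi\rangle^2/\|\mathbb 1_B\|^2\ge w/3.$$
Together with $\Delta\le\mathrm{TV}\le w$, this proves the bounds on $\Delta$ and the last claim.

Now fix any $\ell$ kernels, with parameters $(v_j,M_j)$. On the line through $\theta$, the exponent of $\kappa_j$ has its critical point at $\rho_j(\theta)=\theta^\top M_jv_j/\theta^\top M_j\theta$. Let $\mathcal A$ be the set of $x$ with $|y|\le a$ and $|\rho_j(\theta)-\sqrt d|\ge2a+2$ for all $j$. We have the identity
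$$x^\top M_j(x-v_j)=x^\top M_jx\,\big(1-\rho_j(\theta)/|x|\big).$$
If $|y|\le a$ and the condition on $\rho_j$ fails, the last factor has absolute value at most $\zeta=(3a+2)/(\sqrt d-a)$.

Under $g_0$, both $x^\top M_jx$ and $x^\top M_j(x-v_j)$ have mean $\mathrm{tr}M_j$. By Markov's inequality and (F2), this failure has probability at most
$$\Pr\big[x^\top M_jx>\zeta^{-1/2}\mathrm{tr}M_j\big]+\Pr\big[|x^\top M_j(x-v_j)|\le\zeta^{1/2}\mathrm{tr}M_j\big]\le\zeta^{1/2}+C\zeta^{1/4}.$$
Also $g_0(|y|>a)\le2e^{-a^2}$ for large $d$. Thus $g_0(\mathcal A^c)\le w$ for $d\ge d_0(\ell,w)$, uniformly over the kernels.

Let $h\in V_\kappa$ have $\|h\|=1$. Then $\|h\|_{L^2(p)}\le\sqrt2$ and $\|h\|_{L^2(g_0)}\le\sqrt{2/w}$. By Cauchy–Schwarz, $\int_{\mathcal A^c}|h|g_0\le\sqrt2$.

On each ray meeting $\mathcal A$, apply Lemma 8 with $k=\ell+1$. The density of $y$ under $p$ is bounded below by a universal constant on $a\le|y|\le a+1$. Averaging over $\theta$ gives
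$$\int_{\mathcal A}|h|g_0\le Ca^N\int|h|p\le\sqrt2\,Ca^N,$$
with $C$ and $N$ depending only on $\ell$. Finally $\langle h,\varphi\rangle=\frac w2\int h(p-g_0)=O(wa^N)$, and (2) completes the proof. ∎

### A.3 Proof of Proposition 3

Let $A=d^{-1/2}\mathrm{diag}(I_{d/2},-I_{d/2})$, $\mathbb P=\mathcal N(0,I+A)$ and $\mathbb Q=\mathcal N(0,I-A)$. Each coordinate has affinity $(1-1/d)^{1/4}$. By (1), $\Delta\ge1-e^{-1/4}\ge1/5$.

We may assume $\ell\le d/2$. In each of the two coordinate blocks, choose an $\ell$-dimensional subspace containing the projections of all test locations. Let $O$ be an orthogonal map that fixes these subspaces pointwise and exchanges their orthogonal complements within the blocks.

The kernels are invariant under $O$, so the embedding has the same law under $\mathbb P$ and under its image $O\mathbb P$. The Gaussians $O\mathbb P$ and $\mathbb Q$ differ in only $2\ell$ coordinates. Data processing and (1) give
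$$\Delta(V)\le2\big(1-(1-1/d)^{\ell/2}\big)\le2\ell/d. \qquad∎$$

### A.4 Proof of Theorem 4

We use the parameters of Algorithm 1. The family of Mahalanobis kernels is invariant under affine changes of coordinates, so each node may use its own. In the coordinates of step 1, the matrices $S_j$, $j\in U$, average to $I$. Hence $\Sigma_j\preceq KI$ and $|\mu_j|^2\le K$.

**Lemma 9.** *Suppose $\|S_j-I\|_F>\beta$ for some $j\in U$. Then one threshold on one Mahalanobis kernel splits $U$ into two nonempty groups, such that each component has mass at least $1-\varepsilon$ on the side of its group.*

*Proof.* Normalize the larger of the positive and negative parts of $S_j-I$, and perturb it slightly. This gives $A\succ0$ with $\|A\|_F=1$ and $|\mathrm{tr}\,A(S_j-I)|>\beta/\sqrt2$.

Under $g_i$, $i\in U$, the quadratic $x^\top Ax$ has mean $\mathrm{tr}\,AS_i$ and variance
$$2\,\mathrm{tr}(A\Sigma_iA\Sigma_i)+4\mu_i^\top A\Sigma_iA\mu_i\le6K^2 .$$
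The means average to $\mathrm{tr}A$, so two consecutive means differ by more than $\beta/(\sqrt2K)>16KL$. Threshold $x^\top Ax$ at the midpoint of this gap. Since $8KL>3L\sqrt6K$, the claim follows from (F3). ∎

Step 1 therefore uses at most $K-1$ kernels. It partitions $\mathbb R^d$ into regions $\Omega_U$, indexed by the terminal groups, with
$$g_j(\Omega_U^c)\le(K-1)\varepsilon\qquad(j\in U). \tag{10}$$

**Lemma 10.** *For a terminal group $U$ and $j\in U$, the function $e^{u_j}=g_j/G$ is a positive multiple of a Mahalanobis kernel. The set $\mathcal A_j=\{|u_j-\int u_jg_j|>\Lambda\}$ satisfies $g_j(\mathcal A_j)\le\varepsilon$.*

*Proof.* Let $\Sigma_0\succeq I$ be the covariance of $G$. Then
$$\Sigma_0-\Sigma_j=d^{-1/2}I+\sum_{i\in U\setminus\{j\}}(S_i-I)_++(I-S_j)_++\mu_j\mu_j^\top\succ0 .$$
So $u_j$ is a strictly concave quadratic, which proves the first claim. The same formula gives $\|\Sigma_0-\Sigma_j\|_F\le1+K\beta+K$.

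Substituting $x=\mu_j+\Sigma_j^{1/2}z$ shows that
$$\mathrm{Var}_{g_j}(u_j)=\tfrac12\big\|\Sigma_0^{-1/2}(\Sigma_0-\Sigma_j)\Sigma_0^{-1/2}\big\|_F^2+\big|\Sigma_j^{1/2}\Sigma_0^{-1}\mu_j\big|^2 .$$
The last term is at most $\mu_j^\top\Sigma_0^{-1}\mu_j\le1$, because $\Sigma_0\succeq\Sigma_j+\mu_j\mu_j^\top$. The variance is thus at most $\frac12(1+K\beta+K)^2+1\le(K\beta)^2$. Now apply (F3). ∎

**Proof of Theorem 4.**

*Size.* By Lemma 10, every question in step 3 is a threshold on one of $K$ further kernels. So there are at most $2K-1$ kernels in all. Each list has at most
$$K^2(2\Lambda/\eta+3)+1=O(r^{3/2}K^5L^2)$$
leaves. There are at most $K$ regions $\Omega_U$, each carrying $r$ nested lists, and $L=O(\log(2r)\log(2K/\Delta))$. This gives the stated number of leaves.

*Restriction to the groups.* Write $f=\sum_jc_jg_j$, where $|c_j|\le w_j$. Let $f_U$ and $m_U$ be the parts of $f$ and $m$ that come from $U$. Define $\psi=f_U/m_U$ on $\Omega_U$, so that $|\psi|\le1$. On $\Omega_U$,
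$$\varphi=\frac{m_U}{m}\psi+\frac{f-f_U}{m},\qquad\text{and hence}\qquad|\varphi-\psi|\le\frac{2(m-m_U)}{m}.$$
By (10),
$$\sum_U\int_{\Omega_U}(m-m_U)\le(K-1)\varepsilon. \tag{11}$$
It follows that
$$\|\varphi-\psi\|\le2\sqrt{K\varepsilon}=2\eta\sqrt\Delta. \tag{12}$$

*The exponential race.* Fix $x\in\Omega_U$. Let $y_*=\max_{j\in U}y_j(x)$, attained at $j=J$, and put
$$X=\frac{m_U(x)}{G(x)}\,e^{-y_*}=m_U(x)\min_{j\in U}\frac{\xi_j}{w_jg_j(x)} .$$
The variables $\xi_j/(w_jg_j(x))$ are independent exponentials whose rates sum to $m_U(x)$. So $X$ is standard exponential and independent of $J$, and $\Pr[J=j]=w_jg_j(x)/m_U(x)$.

*The feature of one list.* Call a leaf of the list *good* if it is reached by a yes at a level $t$ with $t+\eta\in\mathcal L$. All questions at level $t+\eta$ were then answered no, so $t\le y_*<t+\eta$. On such a leaf, define
$$h=e^{-t}\sum_{j\in U}c_je^{u_j}=\psi\,X\,e^{y_*-t}.$$
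The first expression is linear in the kernels. On all other leaves, put $h=0$.

If $x\notin\mathcal A_J$, then $t=\eta\lfloor y_*/\eta\rfloor$ and $t+\eta$ both lie in $\mathcal L$, so $x$ reaches a good leaf. In every case,
$$|h-\psi X|\le(e^\eta-1)|\psi|X+X\,\mathbb 1\{x\in\mathcal A_J\}.$$

Write $\|\cdot\|_*=(E_\xi\|\cdot\|^2)^{1/2}$. We use $EX^2=2$, the independence of $X$ and $J$, Lemma 10 and (11) to get
$$\big\|X\mathbb 1\{x\in\mathcal A_J\}\big\|_*^2=2\sum_U\int_{\Omega_U}\frac{\sum_{j\in U}w_jg_j\mathbb 1_{\mathcal A_j}}{m_U}\,m\le2\big(\varepsilon+(K-1)\varepsilon\big)=2\eta^2\Delta .$$
Here we wrote $m=m_U+(m-m_U)$ and used that the fraction is at most one. Since $\sqrt2(e^\eta-1)\le2\eta$,
$$\|h-\psi X\|_*\le2\eta\|\psi\|+2\eta\sqrt\Delta. \tag{13}$$

*Averaging the lists.* Let $(h_i,X_i)$, $i\le r$, come from the $r$ independent lists, and put $\bar h=(h_1+\dots+h_r)/(r+1)\in V_T$. For each $x$,
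$$E_\xi\Big(1-\frac{X_1+\dots+X_r}{r+1}\Big)^2=\frac1{(r+1)^2}+\frac r{(r+1)^2}=\frac1{r+1}.$$
Combining this with (12) and (13) gives
$$\frac{\|\bar h-\varphi\|_*}{\sqrt\Delta}\le\big((r+1)^{-1/2}+2\eta\big)(1+2\eta)+4\eta\le(r+1)^{-1/2}+8\eta\le\big(r+\tfrac12\big)^{-1/2}. \tag{14}$$
The last step uses $8\eta=(r+1)^{-3/2}/4$ and the mean value theorem.

Some draw therefore has $\|\bar h-\varphi\|^2\le2\Delta/(2r+1)$. By (2), its tree satisfies $\Delta(V_T)\ge\frac{2r-1}{2r+1}\Delta$. ∎

For Theorem 5 we also need a bound on the coefficients.

**Corollary 11.** *For $r=1$, the draw can be chosen so that $\|\bar h-\varphi\|^2\le2\Delta/3$ and, on each leaf, every kernel term of $\bar h$ has absolute value at most $4K$.*

*Proof.* By (14), $E_\xi\|\bar h-\varphi\|^2\le(2^{-1/2}+8\eta)^2\Delta\le0.64\Delta$. By Markov's inequality, the first property has probability at least $0.04$. Also $\Pr[\max_j\xi_j>4K]\le Ke^{-4K}<0.02$. On a good leaf, the $j$-th term has absolute value at most $\frac12w_je^{u_j-t}=\frac12\xi_je^{y_j-t}\le\xi_j$. ∎

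### A.5 Proof of Theorem 5

*Validity.* Condition on the training data. If $\mathbb P$ and $\mathbb Q$ coincide on $B$, then $\hat h\mathbb 1_B$ has the same law under both. The $Z_i$ are then independent and symmetric. Hoeffding's inequality, conditional on the $|Z_i|$, gives $\Pr[\mathcal T_B>2t]\le e^{-t}$. Take $B=\mathbb R^d$ for the level, and use a union bound over the leaves for the familywise error rate.

*The class contains a good feature.* Define the gain
$$\mathcal G(h)=\Delta-\|h-\varphi\|^2=E_{\mathbb P}(h-h^2/2)-E_{\mathbb Q}(h+h^2/2).$$
Let $\Delta_0$ be the divergence of $(\mathbb P_0,\mathbb Q_0)$. For small $c$, (1) and the triangle inequality for $H$ give $(1-c)^2\Delta/2\le\Delta_0\le3\Delta$. In particular, $\Delta_0\ge1/n$.

Apply Corollary 11 to $(\mathbb P_0,\mathbb Q_0)$ and clip the result to $[-1,1]$, which does not increase the error. This gives $h_0\in\mathcal H$ whose gain for that pair is at least $\Delta_0/3$. Its norms in $L^2(\mathbb P_0)$ and $L^2(\mathbb Q_0)$ are $O(\sqrt\Delta)$.

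For bounded $F$, factoring $p-p_0$ and applying Cauchy–Schwarz gives
$$|E_{\mathbb P}F-E_{\mathbb P_0}F|\le2\|F\|_{L^2(\mathbb P_0)}H(\mathbb P,\mathbb P_0)+\|F\|_\infty H^2(\mathbb P,\mathbb P_0),$$
and likewise for $\mathbb Q$. Taking $F=h_0\mp h_0^2/2$, we obtain $\mathcal G(h_0)\ge\Delta_0/3-O(c\Delta)\ge\Delta/8$ for small $c$.

*Covering the class.* Fix $n$ points and let $\ell=2K-1$. There are at most $(4\ell)^s3^{s\ell}$ choices for the shape of the tree, the kernel at each node, and the signs of the $c_{B,j}$. Given these, the values of $h\in\mathcal H$ at the points are determined to within $1/n$ by two kinds of comparisons:

- $\log\kappa_j(x)$ against the logarithm of a node's threshold;
- $\log\kappa_j(x)+\log|c_{B,j}|$ against $\log(i/(\ell n))$, for $1\le i\le4K\ell n$.

These comparisons number polynomially in $K$ and $n$. They are affine in $O(K(d^2+s))$ real parameters, namely the coefficients of the quadratics $\log\kappa_j$, the log-thresholds and the $\log|c_{B,j}|$. By Sauer's lemma, the empirical sup-norm covering number $\mathcal N$ at scale $1/n$ satisfies
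$$\log\mathcal N=O\big(K(d^2+s)\log(2Kn)\big).$$

*Training.* The labelled points are i.i.d., with marginal $m$ and regression function $\varphi$. Let $\mathcal E(h)=\|h-\varphi\|^2$ be the excess squared risk, and let $\mathcal E_n(h)$ be its empirical version.

We use [23, Theorem 11.4] in the following form. For labels and functions bounded by one,
$$\Pr\Big[\exists h\in\mathcal H:\ \mathcal E(h)-\mathcal E_n(h)\ge\tfrac1{100}\big(2\Delta+\mathcal E(h)\big)\Big]\le14\,\mathcal N_1e^{-c_1n\Delta}.$$
Here $c_1>0$ is universal, and $\mathcal N_1$ is the largest empirical $L^1$ covering number on $n$ points at scale $\Delta/2000$. For large $C'$, we have $\mathcal N_1\le\mathcal N$.

The summands of $\mathcal E_n(h_0)$ are bounded and have variance at most $16\Delta$. Bernstein's inequality gives $\mathcal E_n(h_0)\le\mathcal E(h_0)+\Delta/100$, except with probability $e^{-c_2n\Delta}$. For large $C'$, it follows that with probability at least $1-\alpha/2$,
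$$0.99\,\mathcal E(\hat h)\le\tfrac78\Delta+0.03\Delta+1/n\le0.915\Delta .$$
On this event, $\mathcal G(\hat h)\ge\Delta/16$.

*Testing.* Condition on such a training sample, and put $\mathcal G_B=\mathcal G(\hat h\mathbb 1_B)$. Then $\mathcal G_B\le\int_B\varphi^2m$, and the $\mathcal G_B$ sum over the leaves to $\mathcal G(\hat h)$. If $\mathcal G_B>0$, then
$$\mu:=EZ_i=\mathcal G_B+\|\hat h\mathbb 1_B\|^2,\qquad EZ_i^2\le4\|\hat h\mathbb 1_B\|^2\le4\mu,\qquad|Z_i|\le2 .$$
By Bernstein's inequality, $\sum_iZ_i\ge n'\mu/2$ and $\sum_iZ_i^2\le8n'\mu$, except with probability $2e^{-c_3n'\mathcal G_B}$. On this event, $\mathcal T_B\ge n'\mathcal G_B/32$.

Taking $B=\mathbb R^d$ proves part 1. For part 2, a union bound shows that every leaf with $\mathcal G_B\ge\Delta/(32s)$ is reported, except with probability $\alpha/2$. The other leaves contribute at most $\Delta/32$ to $\mathcal G(\hat h)\ge\Delta/16$. The reported leaves therefore satisfy $\sum_B\int_B\varphi^2m\ge\Delta/32$. ∎
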